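# A nonmonotone conic trust region method with secant search for bound constrained optimization: $O(n^{1/3}\epsilon^{-3/2})$ evaluations under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's nonmonotone conic trust region method for minimization over a box in $\mathbb R^n$ drives the scaled gradient $D^{1/2}g$ to zero along a subsequence, under uniform bounds on the models and on the inverse scaling matrices. We tighten its acceptance test and replace its line search by a search with rank-one secant corrections. For a twice continuously differentiable objective with a bounded level set, the same conclusion then holds without those bounds. If the Hessian is also Lipschitz continuous, a point with $\|D^{1/2}g\|\le\epsilon$ is found within $O(\min\{n^{1/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$ function and gradient evaluations, all at strictly feasible points. The best earlier order known to us is $\min\{n^{1/2}\epsilon^{-3/2},\epsilon^{-2}\}$. Among dimension-free bounds for deterministic methods, the exponent $7/4$ is shown to be optimal even for quadratic objectives.

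**Mathematics Subject Classification.** 65K05, 90C30, 90C60.

**Keywords.** Bound constraints, affine scaling, conic model, nonmonotone trust region, secant update, evaluation complexity.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $f$ is twice continuously differentiable and possibly nonconvex, $l<u$, and infinite bounds are allowed. We write $g=\nabla f$ and use Euclidean and spectral norms. Stationarity is measured by

$$\chi(x)=\|D(x)^{1/2}g(x)\|,$$

where $D(x)$ is the scaling matrix of Coleman and Li [6], recalled in Section 2.

Zhao [21] combined this scaling with Davidon's conic model [8] and with the reference values

$$E_0=f(x_0),\qquad E_{k+1}=\mu_kE_k+(1-\mu_k)f(x_{k+1})\tag{1.2}$$

of Zhang and Hager [20] and Gu and Mo [10]. A rejected trust region step is followed by a line search. The main result, [21, Thm. 3.11], is that $\liminf_k\chi(x_k)=0$ when the level set is bounded. It requires bounded, uniformly positive definite model matrices and bounded horizontal vectors. Its proof also uses a uniform bound on $\|D(x_k)^{-1/2}\|$, which fails if the iterates approach a bound with a nonzero multiplier. No global rate is given.

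Without constraints, sharper results are available when the gradient and Hessian are Lipschitz continuous. Carmon, Duchi, Hinder and Sidford [3] reached $\|g\|\le\epsilon$ in $\tilde O(\epsilon^{-7/4})$ gradient evaluations, where $\tilde O$ hides logarithms. Li and Lin [12] removed the logarithm, and Zhou [22] proved a matching lower bound. Jiang, Mokhtari and Patitucci [11] obtained $O(n^{1/4}\epsilon^{-13/8})$ with a quasi-Newton method. Leading terms of order $n^{1/3}\epsilon^{-3/2}$ are due to Adil, Bullins, Sidford and Zhang [1], up to logarithms, and to Chen, Liu, Luo and Zhang [5]; see also Mokhtari and Patitucci [13].

Less is known with bounds. Gradient projection gives $\chi\le\epsilon$ in $O(\epsilon^{-2})$ evaluations. The finite difference cubic Newton method of Doikov and Grapiglia [9] gives leading order $n^{1/2}\epsilon^{-3/2}$. Pei, Lin, Louzeiro and Zhu [16] need $O(\epsilon^{-3/2})$ iterations, using exact Hessians and assuming that the iterates stay in a compact subset of $\operatorname{int}\Omega$.

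O'Neill and Wright [15] and Xie and Wright [18] need, respectively, $\tilde O(n\epsilon^{-3/4}+\epsilon^{-7/4})$ and $\tilde O(\epsilon^{-7/4})$ gradients or Hessian-vector products. Their first-order tests do not imply $\chi=O(\epsilon)$: on the half-line $x\ge0$, both accept $x=g=\epsilon^{1/2}$, where $\chi=\epsilon^{3/4}$. A framework for applying unconstrained algorithms to general inequality constraints is proposed in [23], and an $\epsilon^{-2}$ barrier for unscaled constrained stationarity is studied in [24].

We modify Zhao's method and prove the following.

- The conclusion $\liminf_k\chi(x_k)=0$ holds under the assumptions of [21] on $f$ alone (Theorem 3.7).
- With a Lipschitz Hessian, $\chi\le\epsilon$ is reached in
$$O\big(\min\{n^{1/3}\epsilon^{-3/2},\ \epsilon^{-7/4}\}\big)\tag{1.3}$$
evaluations (Theorem 3.8). This matches the best unconstrained orders cited above, however many bounds are active or degenerate. The method uses no Hessians, no Lipschitz constants and no prescribed $\epsilon$.
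- No deterministic first-order method has a dimension-free bound of lower order than $\epsilon^{-7/4}$, even on quadratics (Theorem 4.1).

The upper bounds concern the modified method, and (1.3) counts evaluations rather than arithmetic operations.

Section 2 states the method and Section 3 analyzes it. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Nonmonotone conic trust region method with secant search

For $x\in\Omega$ and $\gamma\in\mathbb R^n$, let $D(x;\gamma)$ be the diagonal matrix with entries

$$D_{ii}(x;\gamma)=\begin{cases}u_i-x_i,&\gamma_i<0,\ u_i<\infty,\\ x_i-l_i,&\gamma_i>0,\ l_i>-\infty,\\ 1,&\text{otherwise},\end{cases}$$

and put $D(x)=D(x;g(x))$. The convention for $g_i=0$ does not affect $\chi$. The function $\chi$ is continuous on $\Omega$ and vanishes exactly at the first-order critical points.

Let $\kappa(x)$ be the maximum of $1$ and all finite numbers among $x_i-l_i$ and $u_i-x_i$. The $i$th component of $D(x;\gamma)^{1/2}\gamma$ is continuous and piecewise linear in $\gamma_i$, with slopes at most $\kappa(x)^{1/2}$. Hence

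$$\chi(x)\le\|D(x;\gamma)^{1/2}\gamma\|+\kappa(x)^{1/2}\|g(x)-\gamma\|.\tag{2.1}$$

### 2.1. Algorithm

As in [21], trial steps come from the conic subproblem

$$\min_d\ c_k(d)=f(x_k)+\frac{g(x_k)^Td}{1+b_k^Td}+\frac{d^TB_kd}{2(1+b_k^Td)^2}\quad\text{s.t.}\quad\|S_kd\|\le\Delta_k,\quad x_k+d\in\operatorname{int}\Omega,\tag{2.2}$$

where $S_k$ is a scaling matrix. A rejected step is followed by the search below. It has its own radius $r\le1$, a smoothness estimate $\sigma$, and a symmetric matrix $W$ that is carried between calls. We write $P_K$ for the projection onto $K$.

**Algorithm 2.1** (secant search with input $x,r,\sigma,W$).

*Step 0.* Set $K=\{z\in\Omega\mid\|z-x\|\le r\}$, $p_0=w_0=x$, $t=0$ and

$$N=\min\{\lceil n^{1/3}\rceil,\lceil r^{-1/2}\rceil\},\qquad\lambda=\frac1{2N+1},\qquad\xi=\sigma r,\qquad\delta=4N^2\xi.$$

If $N^3<n$, set $W=0$.

*Step 1.* Set $a_t=p_t+\lambda(w_t-p_t)$.

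*Step 2.* Find $z_t\in K$ such that $s=\lambda(z_t-w_t)$ satisfies

$$\big(g(a_t)+(W+\delta I)s\big)^T(z_t-z)\le\xi r^2\quad\text{for all }z\in K.\tag{2.3}$$

Set $y_t=a_t+s=p_t+\lambda(z_t-p_t)$ and $v=g(a_t)+Ws-g(y_t)$.

*Step 3.* If $\|v\|\le\delta\|s\|$, go to Step 4. Otherwise a *miss* has occurred, and we update

$$W:=W-\frac{vv^T}{4\|v\|\|s\|}+\frac{\xi^2}{2\delta}I.\tag{2.4}$$

After a miss, abort if $N^3<n$ or $\operatorname{tr}W<-n\sigma$; otherwise return to Step 2.

*Step 4.* Set

$$p_{t+1}=p_t+2\lambda(z_t-p_t),\qquad w_{t+1}=P_K\big(w_t-g(y_t)/(\lambda\delta)\big).$$

Increase $t$ by one. If $t<N$, go to Step 1.

*Step 5.* Let $\bar y$ and $\bar g$ be the means of $y_t$ and $g(y_t)$ over $0\le t<N$. Choose $j$ minimizing $(g(y_j)-\bar g)^T(y_j-\bar y)$, and set $q=y_j-\bar y$. Let $x^+$ be the one of $p_N\pm q/3$ with the smaller value of $f$.

*Step 6.* For $\bar g_i\ne0$, let $\ell_i\in(0,\infty]$ be the distance from $\bar y_i$ to the bound in the direction $-\bar g_i$. Form $\hat x$ from $\bar y$ by moving each coordinate with $|\bar g_i|>400\xi$ and $\ell_i<\infty$ so that this distance becomes $400\xi\ell_i/|\bar g_i|$. Return $x^+$, $\hat x$ and $W$.

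We say that a step $d$ gives *sufficient reduction* at iteration $k$ if

$$E_k-f(x_k+d)\ge\sigma_kr_k^2\max\{r_k,\|d\|\}.\tag{2.5}$$

In the main algorithm, $r_k$, $\sigma_k$ and $R_k$ keep their values unless a change is stated.

**Algorithm 2.2.**

*Step 0.* Choose $x_0\in\operatorname{int}\Omega$, $\eta_1\in(0,1)$, $\bar\mu\in[0,1)$, $\sigma_0>0$ and initial data for (2.2). Set $r_0=1$, $W=\sigma_0I$, $E_0=f(x_0)$, $R_0=\chi(x_0)$ and $k=0$.

*Step 1.* If $\chi(x_k)=0$, stop.

*Step 2.* Compute a step $d_k$ feasible for (2.2) with $c_k(d_k)<c_k(0)$, and set

$$\hat\rho_k=\frac{E_k-f(x_k+d_k)}{c_k(0)-c_k(d_k)}.$$

If $\hat\rho_k<\eta_1$, go to Step 4.

*Step 3.* If $\chi(x_k+d_k)\le R_k/2$, call the iteration a *record* and set $R_{k+1}=R_k/2$. Otherwise, call it *successful* if $d_k$ satisfies (2.5). In either of these cases set $x_{k+1}=x_k+d_k$ and go to Step 6.

*Step 4.* Run Algorithm 2.1 with $x_k,r_k,\sigma_k,W$. If it does not abort and $x^+-x_k$ satisfies (2.5), call the iteration *successful*, set $x_{k+1}=x^+$ and go to Step 6.

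*Step 5.* Call the iteration *null*, and set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$. Call it also *certified* if the search did not abort and

$$\|\hat x-x_k\|\le r_k,\qquad\chi(\hat x)\le500\,\kappa(\hat x)^{1/2}\sigma_kr_k^2.\tag{2.6}$$

If it is not certified, set $\sigma_{k+1}=4\sigma_k$.

*Step 6.* After a successful iteration, add $\sigma_k\max\{r_k,\|x_{k+1}-x_k\|\}I$ to $W$. After any other iteration, reset $W=\sigma_{k+1}I$. Choose $\mu_k\in[0,\bar\mu]$ and apply (1.2). Choose the next data for (2.2), for example as in [21]. Increase $k$ by one and go to Step 1.

**Remarks.**

(1) Both choices of weights in [21], a constant and the Zhang–Hager weights with parameters bounded away from $1$, satisfy $\mu_k\le\bar\mu<1$. Our analysis needs no bounds on $B_k$, $b_k$, $S_k$ or $\Delta_k$.

(2) Condition (2.3) asks for an approximate stationary point of $g(a_t)^Ts+\frac12s^T(W+\delta I)s$ on $\lambda(K-w_t)$. Gradient projection finds one in finitely many steps without evaluating $f$ or $g$. Global minimization is not needed. If $W=0$, one projection suffices.

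(3) The search draws on several earlier ideas. Its two projection-type steps follow Nemirovski's prox-method [14]. Turning regret at midpoints into descent is due to Cutkosky, Mehta and Orabona [7], and matrix predictions of the gradient are used for this purpose in [5, 11]. Feasibility through convex combinations is as in Auslender and Teboulle [2], and negative curvature is extracted from iterates in [3]. Corrected upper approximations of the Hessian with a trace potential appear in [17, 19]. The main additional points here are that the curvature step is feasible with both signs (Lemma 3.1), that (2.4) tolerates the variation of the Hessian (Lemma 3.4), and that Step 6 controls $\chi$ (Lemma 3.6).

## 3. Convergence analysis

Put

$$\mathcal L=\{x\in\Omega\mid f(x)\le f(x_0)\},\qquad\mathcal C=\{x\in\Omega\mid\operatorname{dist}(x,\operatorname{conv}\mathcal L)\le1\}.$$

The first two assumptions below are in force throughout this section. The third is needed only for Theorem 3.8.

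**(A1)** $f$ is twice continuously differentiable.

**(A2)** $\mathcal L$ is bounded.

**(A3)** $\nabla^2f$ is Lipschitz continuous on $\mathcal C$ with constant $M$.

The set $\mathcal C$ is compact and convex. Define

$$L=\max_{\mathcal C}\|\nabla^2f\|,\qquad\bar\kappa=\max_{\mathcal C}\kappa,\qquad F=\frac{f(x_0)-\min_\Omega f}{1-\bar\mu}.$$

We begin with the geometry of the search.

**Lemma 3.1.** *Let $x\in\operatorname{int}\Omega$. All points $a_t$, $y_t$, $p_t$ and $p_N\pm q/3$ formed by Algorithm 2.1 lie in $K\cap\operatorname{int}\Omega$. If the search is completed, then $\|\bar y-x\|\le2r/3$ and $\hat x\in\operatorname{int}\Omega$.*

*Proof.* Each of $a_t,y_t,p_t$ is a convex combination of points of $K$ with positive weight on $x$. So it lies in $K\cap\operatorname{int}\Omega$.

Let $\vartheta=1-2\lambda$. The number $\vartheta^N=\exp(-2N\operatorname{artanh}\frac1{2N})$ increases with $N$, so $\vartheta^N\ge1/3$. In the convex combinations

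$$p_{t+1}=\vartheta p_t+(1-\vartheta)z_t,\qquad y_t=(1-\lambda)p_t+\lambda z_t,\qquad p_{t+1}=\Big(1-\frac1{2N}\Big)y_t+\frac{z_t}{2N},$$

the first weight is always at least $\vartheta$. Therefore

$$y_t\in\tfrac13x+\tfrac23K,\qquad p_N\in\tfrac13y_t+\tfrac23K\qquad(0\le t<N).$$

By averaging, both inclusions hold with $\bar y$ in place of $y_t$. Thus $\|\bar y-x\|\le2r/3$, and

$$p_N+q/3\in\tfrac13y_j+\tfrac23K,\qquad p_N-q/3\in\tfrac13\bar y+\tfrac23K.$$

Both sets lie in $K\cap\operatorname{int}\Omega$. Finally, Step 6 multiplies distances to bounds by factors in $(0,1)$, so $\hat x$ is interior. □

The reference values limit the total reduction.

**Lemma 3.2.** *We have $x_k\in\mathcal L\cap\operatorname{int}\Omega$ and $f(x_{k+1})\le E_{k+1}\le E_k$ for all $k$. Moreover,*

$$\sum_k\big(E_k-f(x_{k+1})\big)\le F.\tag{3.1}$$

*Proof.* If $f(x_k)\le E_k$, every type of iteration gives $f(x_{k+1})\le E_k$. The first claims follow by induction from (1.2) and Lemma 3.1. For (3.1), sum the identity $E_k-E_{k+1}=(1-\mu_k)(E_k-f(x_{k+1}))$. □

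In particular, $K\subset\mathcal C$ in every search. We cut the run into *phases* by ending a phase after each record or null iteration. Within a phase, $\sigma$, $r$ and $N$ are constant, and $W$ starts from $\sigma I$. The trace of $W$ bounds the number of misses.

**Lemma 3.3.** *Consider any initial part of a phase, and let $\Phi$ be the sum of $E_k-f(x_{k+1})$ over its successful iterations. The number $U$ of misses in this part satisfies*

$$U\le1+\frac{4N}r+\frac{2N\Phi}{\sigma r^3}.$$

*In particular, every search ends after finitely many steps.*

*Proof.* If $N^3<n$, the first miss ends the phase. Let $N^3\ge n$. By (2.4), a miss lowers $\operatorname{tr}W$ by at least

$$\frac\delta4-\frac{n\xi^2}{2\delta}=N^2\xi-\frac{n\xi}{8N^2}\ge\frac{N^2\xi}2.$$

By (2.5), the additions in Step 6 of Algorithm 2.2 raise the trace by at most $n\Phi/r^2$ in total. The trace starts at $n\sigma$ and is at least $-n\sigma$ just before each miss. Hence

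$$(U-1)N^2\sigma r/2\le2n\sigma+n\Phi/r^2.$$

The claim follows from $n/N^2\le N$. □

Call a pair $(\sigma,r)$ *adequate* if $\sigma\ge L$ and

$$\|\nabla^2f(x')-\nabla^2f(x'')\|\le\sigma\max\{r,\|x'-x''\|\}\quad\text{for all }x',x''\in\mathcal C.\tag{3.2}$$

Since $r\le1$, the pair is adequate whenever $\sigma r\ge2L$. Under (A3), it is also adequate whenever $\sigma\ge\max\{L,M\}$.

The next three lemmas concern a search from $x=x_k$ with an adequate pair. We write $H=\nabla^2f(x)$, so that

$$\|\nabla^2f(z)-H\|\le\xi\quad\text{for all }z\in K.\tag{3.3}$$

**Lemma 3.4.** *If $(\sigma_k,r_k)$ is adequate, a search at iteration $k$ does not abort.*

*Proof.* If $N^3<n$, then $N\ge r^{-1/2}$, so $\delta\ge4\sigma\ge L$. As $W=0$, we have $\|v\|\le L\|s\|$, and no miss occurs.

Let $N^3\ge n$. We show that $W$ dominates the Hessian at the current iterate throughout the phase. This gives $\operatorname{tr}W\ge-n\sigma$, as required. The property holds at the start because $\sigma\ge L$, and the additions in Step 6 of Algorithm 2.2 preserve it by (3.2).

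Suppose that $Z=W-H\succeq0$ before a miss. A miss implies $s\ne0$, and (2.4) is unchanged when $s$ and $v$ are scaled together, so take $\|s\|=1$. By (3.3), $\|v-Zs\|\le\xi$. Since $\|v\|>\delta\ge\xi$, this gives $s^TZs\le2\|v\|$. For every unit vector $h$, the Cauchy–Schwarz inequality for $Z$ yields

$$(h^Tv)^2\le2(h^TZs)^2+2\xi^2\le4\|v\|\,h^TZh+2\xi^2.$$

Thus $vv^T/(4\|v\|)\preceq Z+\frac{\xi^2}{2\delta}I$, and $W\succeq H$ still holds after (2.4). □

The reduction achieved by the search is governed by the gap

$$\Gamma=\max_{z\in K}\bar g^T(\bar y-z).$$

**Lemma 3.5.** *For an adequate pair, $f(x^+)\le f(x)+(113\,\xi r^2-\Gamma)/18$.*

*Proof.* Put $c=\lambda\delta$, and let $z\in K$. When the search reaches Step 4, the projection inequality and (2.3), applied at $w_{t+1}$, give

$$\big(g(y_t)+c(w_{t+1}-w_t)\big)^T(w_{t+1}-z)\le0,$$

$$\big(g(y_t)+v+c(z_t-w_t)\big)^T(z_t-w_{t+1})\le\xi r^2.$$

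Since $\|v\|\le c\|z_t-w_t\|$, we also have

$$|v^T(z_t-w_{t+1})|\le\frac c2\big(\|z_t-w_t\|^2+\|z_t-w_{t+1}\|^2\big).$$

Adding the first two inequalities and expanding the inner products into squares, we obtain

$$g(y_t)^T(z_t-z)\le\xi r^2+\frac c2\big(\|w_t-z\|^2-\|w_{t+1}-z\|^2\big).\tag{3.4}$$

The point $y_t$ is the midpoint of $p_t$ and $p_{t+1}$, and

$$p_{t+1}-p_t=2\lambda(z_t-p_t)=(z_t-y_t)/N.$$

Each half of this step has length at most $r/N$. Taylor expansion about $y_t$ and (3.3) give

$$f(p_{t+1})-f(p_t)\le g(y_t)^T(p_{t+1}-p_t)+\xi r^2/N^2.$$

With $A=f(p_N)-f(x)$ and $S=\sum_tg(y_t)^T(p_{t+1}-p_t)$, it follows that $A\le S+\xi r^2$. We bound $S$ in two ways.

First, take $z=p_t$ in (3.4). Convexity of the squared norm gives

$$\|w_{t+1}-p_{t+1}\|^2\le\|w_{t+1}-p_t\|^2+8\lambda r^2.$$

Since $w_0=p_0$, $2\lambda N\le1$ and $\lambda c\le\xi$, summation yields

$$S\le2\lambda N\xi r^2+\lambda c\cdot8\lambda Nr^2\le5\xi r^2,\qquad\text{so}\qquad A\le6\xi r^2.\tag{3.5}$$

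Second, let $z$ attain $\Gamma$, and put $V=\frac1N\sum_t(g(y_t)-\bar g)^T(y_t-\bar y)$. Averaging (3.4) and using $c/(2N)\le\xi$, we find

$$S\le2\xi r^2+\frac1N\sum_tg(y_t)^T(z-y_t)=2\xi r^2-\Gamma-V.$$

Hence

$$A+V\le3\xi r^2-\Gamma.\tag{3.6}$$

It remains to account for the curvature step. For $y\in K$, apply (3.3) on the segments from $y$ to each $y_t$ and average. This gives

$$\|g(y)-\bar g-H(y-\bar y)\|\le2\xi r.\tag{3.7}$$

As $\|q\|\le2r$, the choice of $j$ implies $q^THq\le V+4\xi r^2$. Both points $p_N\pm q/3$ lie in $K$ by Lemma 3.1. Averaging their Taylor expansions about $p_N$ cancels the linear term, so

$$f(x^+)-f(x)\le A+\frac{q^THq+\xi\|q\|^2}{18}\le\frac{17A+(A+V)+8\xi r^2}{18}.$$

Now insert (3.5) and (3.6). □

When the reduction is too small, the gap is small, and Step 6 of the search turns this into a bound on $\chi$.

**Lemma 3.6.** *Every null iteration with an adequate pair is certified.*

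*Proof.* The search is completed by Lemma 3.4. Since (2.5) fails, $f(x)-f(x^+)\le E_k-f(x^+)<\xi r^2$. Lemma 3.5 gives

$$\Gamma<131\,\xi r^2<G:=\tfrac{400}3\xi r^2.$$

We ignore indices with $\bar g_i=0$, which are not moved and do not contribute to $D(\hat x;\bar g)^{1/2}\bar g$. As $\|\bar y-x\|\le2r/3$, the definition of $\Gamma$ shows that

$$\sum_i|\bar g_i|h_i\le G\quad\text{whenever }0\le h_i\le\ell_i\text{ and }\|h\|\le r/3.\tag{3.8}$$

Take $\alpha=r^2/(9G)$ and $h_i=\min\{\ell_i,\alpha|\bar g_i|\}$. Then $\sum_i|\bar g_i|h_i\ge\|h\|^2/\alpha$. If $\|h\|>r/3$, rescaling $h$ to length $r/3$ would make the sum in (3.8) exceed $r^2/(9\alpha)=G$. So $\|h\|\le r/3$, and (3.8) applies to $h$. With $J=\{i\mid\ell_i>\alpha|\bar g_i|\}$, we obtain

$$\sum_{i\in J}\bar g_i^2\le\frac G\alpha=(400\xi r)^2,\qquad\sum_{i\notin J}\ell_i|\bar g_i|\le G.$$

Since $r\le1$, no coordinate in $J$ is moved. Therefore

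$$\|\hat x-\bar y\|\le\frac G{400\xi}=\frac{r^2}3,$$

and $\hat x\in K$. For $i\notin J$, the new distance to the bound is $\hat\ell_i=\ell_i\min\{1,400\xi/|\bar g_i|\}$, so $\hat\ell_i\bar g_i^2\le400\xi\ell_i|\bar g_i|$. Consequently,

$$\|D(\hat x;\bar g)^{1/2}\bar g\|^2\le\kappa(\hat x)(400\xi r)^2+400\xi G\le\kappa(\hat x)(462\,\xi r)^2.$$

By (3.7) at $\bar y$ and $L\le\sigma$,

$$\|g(\hat x)-\bar g\|\le Lr^2/3+2\xi r\le3\xi r.$$

Since $\xi r=\sigma r^2$, inequality (2.1) gives (2.6). □

We can now prove global convergence. Put $\tau_k=\sigma_kr_k^2$. This number is divided by four at a certified iteration and is unchanged at every other iteration.

**Theorem 3.7.** *Under (A1) and (A2), Algorithm 2.2 either stops at a first-order critical point or satisfies*

$$\liminf_{k\to\infty}\|D(x_k)^{1/2}g(x_k)\|=0.$$

*Proof.* Suppose that the algorithm does not stop.

*Case a.* There are infinitely many records. Along them, $\chi(x_{k+1})\le R_{k+1}\to0$.

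*Case b.* There are infinitely many certified iterations. Then $\tau_k\to0$ and $r_k\to0$. By (2.6) and the uniform continuity of $\chi$ on $\mathcal C$, we have $\chi(x_k)\to0$ along these iterations.

*Case c.* Both kinds are finite in number. Then $\tau_k$ is eventually constant. If there were infinitely many null iterations, $\sigma_kr_k=\tau_k/r_k$ would eventually exceed $2L$, and Lemma 3.6 would make all later null iterations certified. So all late iterations are successful, with the same $\sigma$ and $r$. Each contributes at least $\sigma r^3$ to (3.1), which is impossible. □

For the rate, an *evaluation* means computing $f$, $g$ or both at one point.

**Theorem 3.8.** *Assume (A1)–(A3), and let $0<\epsilon<\min\{\sigma_0,\chi(x_0)\}$. Put*

$$\bar\sigma=\max\{\sigma_0,4L,4M\},\qquad Q=\bar\sigma\sqrt{\bar\kappa}/\epsilon.$$

*Algorithm 2.2 produces an iterate or a point $\hat x$ with $\chi\le\epsilon$ after at most*

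$$C\min\{n^{1/3},Q^{1/4}\}\;Q^{1/2}\left(\frac{F\sqrt{\bar\kappa}}\epsilon+\log\frac{2Q\chi(x_0)}\epsilon\right)\tag{3.9}$$

*evaluations, where $C$ is an absolute constant. All evaluations are made in $\operatorname{int}\Omega$. In particular, (1.3) holds with a constant depending only on $\bar\sigma$, $\bar\kappa$, $F$ and $\chi(x_0)$.*

*Proof.* Strict feasibility follows from (2.2) and Lemma 3.1. By Lemma 3.6, $\sigma_k$ can increase only while $\sigma_k<\max\{L,M\}$. Hence $\sigma_k\le\bar\sigma$.

Consider the iterations up to and including the first that produces a required point, or all iterations if there is none. Every certified iteration $k$ before that one has $\epsilon<500\sqrt{\bar\kappa}\,\tau_k$. Thus all the iterations considered satisfy

$$\tau_k\ge\tau_*:=\frac\epsilon{2000\sqrt{\bar\kappa}},\qquad r_k=\sqrt{\tau_k/\sigma_k}\ge r_*:=(2000Q)^{-1/2},$$

and their searches have

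$$N\le N_*:=2\min\{n^{1/3},r_*^{-1/2}\}.$$

By (2.5) and (3.1), at most $F/(\tau_*r_*)$ of these iterations are successful. At most $1+\log_2(1/r_*)$ are null, and at most $1+\log_2(\chi(x_0)/\epsilon)$ are records. So a required point is produced, within at most

$$T=3+\log_2\frac{\chi(x_0)}{r_*\epsilon}$$

phases.

Each miss costs one evaluation. Apart from misses, an iteration uses at most $2N_*+4$ evaluations. Summing Lemma 3.3 over the phases and using (3.1), we bound the total by

$$1+(2N_*+4)\Big(\frac F{\tau_*r_*}+T\Big)+T\Big(1+\frac{4N_*}{r_*}\Big)+\frac{2N_*F}{\tau_*r_*}.$$

This is at most an absolute constant times $N_*r_*^{-1}(F/\tau_*+T)$, which gives (3.9). □

Finally, the added tests do not interfere with rapidly convergent conic steps.

**Theorem 3.9.** *Assume (A1) and (A2). Suppose that Algorithm 2.2 does not stop, and that $\hat\rho_k\ge\eta_1$ and $\chi(x_k+d_k)\le\chi(x_k)/2$ for all $k\ge k_0$. Then, for all large $k$, we have $x_{k+1}=x_k+d_k$ and the search is not called.*

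*Proof.* If no iteration $k\ge k_0$ were a record, we would have $\chi(x_k)>R_{k_0}>0$ for all such $k$, contrary to Theorem 3.7. After a record $k\ge k_0$ we have $\chi(x_{k+1})\le R_{k+1}$, so iteration $k+1$ is a record too. □

Near an interior minimizer $x^*$ with positive definite Hessian, $\chi(x)$ is comparable to $\|x-x^*\|$. Suppose that $x_k\to x^*$, that the trial steps eventually pass the ratio test, and that $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$. Theorem 3.9 then shows that the iterates converge Q-superlinearly.

## 4. Worst-case test problems

The lower bound of [22] concerns general functions with Lipschitz Hessians. With bounds, quadratics already force the exponent $7/4$. Our construction uses Nesterov's tridiagonal quadratic and the resisting oracle technique (see [4, 22]), with bounded variables acting as switches between blocks.

A *deterministic first-order method* starts at $x_0$ and selects each further point of $\Omega$ from the values and gradients seen so far. Notation introduced in this section is local to it.

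**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\nu\le1/2$ and $0<\epsilon\le c$. For every deterministic first-order method there are a dimension $n$, a box with $\kappa\equiv1$, an interior point $x_0$ and a quadratic $f$ with bounded level sets on the box, such that*

$$\|\nabla^2f\|\le7,\qquad f(x_0)-\min_\Omega f\le1,\qquad\chi(x_0)\le2,$$

*and $\|D^\nu g\|>\epsilon$ at each of the first $\lfloor c\,\epsilon^{-2+\nu/2}\rfloor$ points selected.*

*Proof.* **The objective.** Put $w=400\epsilon\le1$ and $N=\lceil(12w^{-\nu})^{1/2}\rceil$. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $3N$. Let $a$ and $b$ be the indicator vectors of the first and last $N$ coordinates, scaled to unit length. The standard formulas for $A^{-1}$ and the eigenvalues of $A$ give

$$\beta:=a^TA^{-1}b=\frac{N(N+1)^2}{4(3N+1)}\ge\frac{N^2}{12}\ge w^{-\nu},\qquad\beta\le\|A^{-1}\|\le4N^2\le48\beta.$$

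Set

$$\theta=\beta w/4,\qquad m=\lfloor1/(192\beta w^2)\rfloor,\qquad T=m(N+3).$$

Since $\beta\le192w^{-\nu}$, we have $T\ge c\,\epsilon^{-2+\nu/2}$ for a suitable $c$.

Let $\eta>0$ be small, depending only on $\epsilon$ and $\nu$, with $384m\eta^2\le1$. Write $x=(y,z)$ and take

$$\Omega=[0,w]^{n_1}\times\mathbb R^{n_2},\qquad n_1=m+\lceil T/\eta^2\rceil,\qquad n_2=3mN+T.$$

We shall choose matrices $U_1,\dots,U_m\in\mathbb R^{n_2\times3N}$ whose columns are jointly orthonormal. We shall also choose vectors $c_j=e_{i_j}-h_j$ for $2\le j\le m+1$, where the $e_{i_j}$ are distinct coordinate vectors and $\|h_j\|\le\eta$. With $\zeta_j=U_j^Tz$, $s_1=w$ and $s_j=c_j^Ty$ for $j\ge2$, define

$$f(y,z)=\theta\,\mathbf 1^Ty+\tfrac12\|z\|^2+\sum_{j=1}^m\Big[\tfrac12\zeta_j^T(A-I)\zeta_j-(s_ja+s_{j+1}b)^T\zeta_j\Big].$$

This quadratic is strongly convex in $z$, so its level sets in $\Omega$ are bounded. Its Hessian has norm at most $4+\sqrt2(1+\sqrt m\,\eta)\le7$. On $\Omega$ we have $s_j^2\le2w^2+2\eta^2w\mathbf 1^Ty$, so minimization over $z$ gives

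$$f\ge\theta\mathbf 1^Ty-96\beta m(w^2+\eta^2w\mathbf 1^Ty)\ge-\tfrac12.$$

Take an interior point $x_0=(y_0,0)$ with $\mathbf 1^Ty_0\le\min\{1/(2\theta),1/\theta^2\}$. Then $f(x_0)\le1/2$.

**The oracle.** Arrange the unknown vectors in $T$ layers. For $j=1,\dots,m$ in turn, the layers are the first $N$ columns of $U_j$ together, each of the middle $N$ columns separately, the last $N$ columns together, and $c_{j+1}$. The sum in $f$ couples only equal or adjacent layers, and its linear term involves only the first layer.

When the method selects its $t$th point, choose the vectors of layer $t$ orthogonal to the corresponding parts of the first $t$ points. For columns of $U_j$, the size of $n_2$ permits this. For $c_j$, let $P$ project onto the span of the $y$-parts. Since $\sum_i\|Pe_i\|^2\le T$, some unused index $i_j$ has $\|Pe_{i_j}\|\le\eta$. Take $h_j=Pe_{i_j}$.

At the $t$th point, all coordinates in layers $t,t+1,\dots$ vanish. The value and gradient there depend only on layers already chosen, so all answers agree with the final $f$. In particular, $\chi(x_0)^2=\theta^2\mathbf 1^Ty_0+w^2\le2$, and $s_{m+1}=0$ at each of the first $T$ points.

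**The residual.** Suppose that $\|D^\nu g\|\le\epsilon$ at a point of $\Omega$. We show that $s_{m+1}>0$ there, which completes the proof. Constants in $O(\cdot)$ below depend only on $\epsilon$ and $\nu$.

The gradient with respect to $z$ has norm at most $\epsilon$, so

$$\|\zeta_j-A^{-1}(s_ja+s_{j+1}b)\|\le48\beta\epsilon.\tag{4.1}$$

Put $\zeta_{m+1}=0$ and $\varphi_j=b^T\zeta_{j-1}+a^T\zeta_j$. Then

$$\nabla_yf=\theta\mathbf 1-\sum_{j=2}^{m+1}\varphi_je_{i_j}+v,\qquad v=\sum_{j=2}^{m+1}\varphi_jh_j,\qquad\|v\|=O\big(\eta(1+\|y\|)\big).$$

At most $4\|v\|^2/\theta^2$ indices have $|v_i|>\theta/2$. Every other index outside $\{i_j\}$ has $g_i\ge\theta/2$ and $y_i\le y_i^\nu=D_{ii}^\nu$. Hence

$$\|y\|^2\le mw^2+4w^2\|v\|^2/\theta^2+4\epsilon^2/\theta^2.$$

For small $\eta$, this gives $\|y\|=O(1)$. Thus $\|v\|=O(\eta)$ and $s_j=y_{i_j}+O(\eta)\ge-O(\eta)$ for $j\ge2$.

Assume that $s_{j-1}\ge0.9w$, as holds for $j=2$. The entries of $A^{-1}$ are positive, so (4.1) gives

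$$\varphi_j\ge0.9\beta w-96\beta\epsilon-O(\eta)=0.66\beta w-O(\eta).$$

For small $\eta$ it follows that $g_{i_j}\le-\beta w/4$. Therefore

$$(w-y_{i_j})^\nu\le\frac{4\epsilon}{\beta w}\le\frac{w^\nu}{100}.$$

So $y_{i_j}\ge0.99w$ and $s_j\ge0.9w$. By induction, $s_{m+1}>0$. □

For $\nu=1/2$, the theorem matches the dimension-free part of (1.3), and no further smoothness assumption can lower that exponent. For $\nu<1/2$, the exponent exceeds $7/4$. Thus $1/2$ is the smallest positive power of $D$ for which (1.3) can hold.

## 5. Conclusions

With a tighter acceptance test and a secant search, the nonmonotone conic trust region method converges along a subsequence to stationarity for every twice continuously differentiable objective with a bounded level set. With a Lipschitz Hessian, it reaches $\|D^{1/2}g\|\le\epsilon$ in $O(\min\{n^{1/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$ strictly feasible evaluations. The second term is the optimal dimension-free order for deterministic first-order methods; we have not proved a matching lower bound for the first. The numerical constants were chosen to keep the proofs short, and the method has not been tested numerically.
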